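# Endogenous rivalry in a hybrid reinsurance and investment game with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid game of Bai, Zhou, Xiao, Gao and Zhong, insurers who compare their wealth with one another buy reinsurance from a monopolist at a common price. The comparison weights are given. We ask which weights would be chosen by owners who care only about their own wealth. We use exponential utilities, deterministic strategies and a Black–Scholes stock. The $n$ insurers have common claim and memory parameters, different risk tolerances and an arbitrary peer network, and the reinsurer's risk tolerance is proportional to $n$.

Suppose first that the reinsurer is risk neutral or has the same memory-adjusted growth rate as the insurers. For claim correlations up to $9/10$, we find a sharp threshold for the ratio of the largest to the smallest risk tolerance. It equals $2$ for a risk-neutral reinsurer. Below it, large markets have equilibria, and every equilibrium weight is of order $1/n$ on every network. Above it, some arbitrarily large markets have equilibria in which rivalry persists, lowers the premium and benefits every owner. One risk-tolerant insurer can be enough. If the reinsurer is risk averse and the growth rates differ by $\Delta\ne0$, the mean weight in any equilibrium is $O(1/(n|\Delta|))$. The scale $|\Delta|\asymp1/n$ at which rivalry disappears is sharp.

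## 1 Introduction

Competition between insurers is often modelled through relative performance. Each insurer maximizes the utility of its wealth minus a multiple $k_i$ of its rivals' wealth (Bensoussan et al., 2014; see Espinosa and Touzi, 2015, for investors). The market power of a reinsurer is often modelled by a Stackelberg game (Chen and Shen, 2018).

Bai et al. (2019) joined the two models for one reinsurer and two insurers with bounded memory. They observed numerically that larger weights $k_i$ lower the reinsurance premium. Hu and Kong (2026a) solved the common-price game without memory for many heterogeneous insurers and in the mean field limit, and showed that the optimal premium need not be unique. Hu and Kong (2026b) added pricing classes.

In all of this work the weights are data. Yet a weight can be written into a manager's contract, and the observation of Bai et al. gives owners a reason to do so. Rivalry distorts a firm's retention and investment, but it makes reinsurance cheaper. The distortion is private, while the lower price is shared by all. Will self-interested owners choose rivalry, and can it survive free riding in a large market?

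Choosing a manager's objective as a commitment goes back to Vickers (1985) and Fershtman and Judd (1987). Miller and Pazgal (2001) study relative performance contracts, and Wang (2015) studies them in a duopoly supplied by a monopolist. In risk sharing, agents strategically choose their reported beliefs in Anthropelos and Kardaras (2017) and their reported risk aversion in Anthropelos and Boonen (2020).

Our proofs also draw on three ideas from economic theory. Small agents can overcome free riding when each is pivotal (Bagnoli and Lipman, 1988; compare Roberts and Postlewaite, 1976). A buyer can gain by making a seller indifferent between prices (Condorelli and Szentes, 2020). Noise prevents many agents from being pivotal at once (Levine and Pesendorfer, 1995; Al-Najjar and Smorodinsky, 2000). To our knowledge, the choice of weights in the hybrid game has not been studied.

We add this choice as a first stage, in the setting described in the abstract. Let $\kappa$ bound the ratio of the insurers' risk tolerances, let $G$ be the reinsurer's scaled risk aversion, and let $\Delta$ be the difference between the memory-adjusted growth rates of the reinsurer and the insurers. There are three contributions.

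1. If $G\Delta=0$, $\kappa<(2+G)/(1+G)$ and the claim correlation is at most $9/10$, then large markets have equilibria, and all equilibrium weights are of exact order $1/n$. This is uniform over networks, including those in which one insurer moves the whole market.
2. If $G\Delta=0$ and $\kappa>(2+G)/(1+G)$, there are arbitrarily large markets with equilibria in which rivalry and its effect on the price do not vanish. This happens on a star and also with the usual market-average benchmark. These equilibria persist when $nG|\Delta|$ is small.
3. If $G\Delta\neq0$, the mean weight in every equilibrium is $O(1/(n|\Delta|))$, for every network and every fixed $\kappa$.

Section 2 sets up the model. Section 3 states the results and two special cases. Section 4 illustrates their size, and Section 5 concludes. The main proofs are in the appendices.

## 2 Model setup

### 2.1 Dynamics of the claims and the financial assets

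There are $n\ge2$ insurers on a horizon $[0,T]$. The claims of insurer $i$ accrue as $a\,dt-dW_i(t)$, where the $W_i$ are standard Brownian motions with pairwise correlation $\rho\in(0,1)$. Insurer $i$ retains a share $q_i(t)\in[0,1]$ and cedes $u_i=1-q_i$ at the common premium rate $p(t)\ge a$.

A bank account pays $r_0$. A stock follows a geometric Brownian motion with drift $r>r_0$ and volatility $\sigma>0$, driven by a Brownian motion $W$ independent of the $W_i$. Put $\lambda=(r-r_0)/\sigma$. The amounts held in the stock are $b_i(t)$ and, for the reinsurer, $b_L(t)$.

### 2.2 Wealth processes with delay

The insurers have memory parameters $(h_F,\alpha_F,\eta_F)$ and the reinsurer has $(h_L,\alpha_L,\eta_L)$. For a wealth process $X$ with parameters $(h,\alpha,\eta)$, let $Y(t)=\int_{-h}^0e^{\alpha s}X(t+s)\,ds$ and $Z(t)=X(t-h)$. With constant initial histories and safety loadings $\theta_i$,

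$$dX_i=[\theta_ia-(p-a)u_i+A_FX_i+B_FY_i+C_FZ_i+(r-r_0)b_i]\,dt+q_i\,dW_i+\sigma b_i\,dW,$$

$$dX_L=\Big[(p-a)\sum_iu_i+A_LX_L+B_LY_L+C_LZ_L+(r-r_0)b_L\Big]dt+\sum_iu_i\,dW_i+\sigma b_L\,dW.$$

For $\bullet\in\{F,L\}$ we impose the conditions of Bai et al. (2019):

$$A_\bullet=r_0-B_\bullet-C_\bullet,\qquad C_\bullet=\eta_\bullet e^{-\alpha_\bullet h_\bullet},\qquad B_\bullet=\eta_\bullet(\alpha_\bullet+A_\bullet+\eta_\bullet).$$

Write $\mathcal X=X+\eta Y$. Since $dY=(X-\alpha Y-e^{-\alpha h}Z)\,dt$, the state-dependent part of the drift of $\mathcal X$ is $\delta_\bullet\mathcal X$, where

$$\delta_\bullet=A_\bullet+\eta_\bullet=\frac{r_0+\eta_\bullet(1-\alpha_\bullet-e^{-\alpha_\bullet h_\bullet})}{1+\eta_\bullet}.$$

Put $\Delta=\delta_L-\delta_F$ and $\varphi(t)=e^{\delta_F(T-t)}$. We have $\Delta=0$ if nobody has memory, or if everybody has the same memory.

### 2.3 The hybrid game with chosen weights

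A *peer network* is a nonnegative $n\times n$ matrix $P$ with zero diagonal and unit row sums. Insurer $i$ has absolute risk aversion $\gamma_i$ and risk tolerance $\tau_i=1/\gamma_i\in[1,\kappa]$. The lower bound $1$ and the unit claim variance fix the units of money and time.

The reinsurer has absolute risk aversion $\gamma_L=G/(\rho n)$ with $G\ge0$. This is equivalent to the market-size normalization of Hu and Kong (2026a). If $G=0$, the reinsurer is risk neutral and we set $b_L=0$.

Admissible strategies $p,q_i,b_i,b_L$ are bounded measurable deterministic functions of time. The strategies found by Bai et al. are of this kind when stock volatility is constant. We do not impose their exogenous premium bounds.

Fix $k_{\max}\in(0,1)$. The game has three steps.

* Step 1: The owners simultaneously and publicly choose weights $k_i\in[0,k_{\max}]$.
* Step 2: The reinsurer chooses $(p,b_L)$ to maximize the expected utility of $\mathcal X_L(T)$.
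* Step 3: The managers choose $(q_i,b_i)$ in Nash equilibrium. Manager $i$ maximizes
$$E\Big[-\exp\Big\{-\gamma_i\Big(\mathcal X_i(T)-k_i\sum_jP_{ij}\mathcal X_j(T)\Big)\Big\}\Big].$$

Owner $i$ has no relative concerns and maximizes $E[-\exp\{-\gamma_i\mathcal X_i(T)\}]$.

**Definition 1.** An *$\varepsilon$-equilibrium* consists of a profile $k$ and a selection of a Stackelberg equilibrium of Steps 2–3 after every profile, such that no owner can raise her certainty equivalent by more than $\varepsilon\int_0^T\varphi^2dt$ by changing her weight. An *equilibrium* is a $0$-equilibrium.

A bar denotes an average over insurers, as in $\bar k=\frac1n\sum_ik_i$. We fix an arbitrary bound $\Delta_0$ for $|\Delta|$. The constants $C$, $n_0$ and those in $O(\cdot)$ may depend on $\rho,k_{\max},\kappa,G,\lambda,\delta_F,T,\Delta_0$. They do not depend on $n,P,\tau,k$ or $\Delta$.

## 3 Solution to the game for CARA preference

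### 3.1 Equilibrium strategies for given weights

Define

$$\nu(dt)=\frac{\varphi(t)^2\,dt}{\int_0^T\varphi^2},\qquad \ell=\frac{\lambda^2T}{\int_0^T\varphi^2}>0,\qquad g(t)=Ge^{\Delta(T-t)}.$$

Write $p=a+\varphi\pi$ and $b_i=\lambda\xi_i/(\sigma\varphi)$. We call $\pi$ the *loading*.

**Lemma 1.** *Given $k$ and $\pi(\cdot)$, the managers' equilibrium is unique up to null sets. At each time it is the solution of*

$$q_i=\min\{1,\ \tau_i\pi+\rho k_i(Pq)_i\},\qquad \xi_i=\tau_i+k_i(P\xi)_i.\tag{3.1}$$

*A loading is optimal for the reinsurer if and only if, for almost every $t$, $\pi(t)$ maximizes $F(\cdot\,;k,g(t))$, where*

$$F(\pi;k,g)=\pi\bar u-\frac g2v,\qquad v=\bar u^2+\iota_n\overline{u^2},\qquad \iota_n=\frac{1-\rho}{\rho n}.\tag{3.2}$$

*The certainty equivalent of owner $i$ is a constant minus $J_i\int_0^T\varphi^2$, where $J_i=\int L_i(\pi(t);k)\,\nu(dt)$ and*

$$L_i(\pi;k)=\pi u_i+\frac{\gamma_i}2q_i^2+\frac{\ell\gamma_i}2(\xi_i-\tau_i)^2.\tag{3.3}$$

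**Proof.** See Appendix A. ∎

After a change on a null set, we take $\pi(t)$ to be a maximizer for every $t$. Insurer $i$ is *served* if $q_i<1$. Let

$$\phi_i(\pi)=\min_{0\le q\le1}\Big\{\pi(1-q)+\frac{\gamma_i}2q^2\Big\}.$$

This equals $\pi-\tau_i\pi^2/2$ for $\pi\le\gamma_i$ and $\gamma_i/2$ for $\pi\ge\gamma_i$. Since $\xi_i-\tau_i\ge k_i$,

$$L_i(\pi;k)\ge\phi_i(\pi)+\frac{\ell}{2\kappa}k_i^2,\qquad\text{with equality if }k_i=0.\tag{3.4}$$

An owner who took the price as given would therefore choose $k_i=0$. Any rivalry in equilibrium is due to the reinsurer's response.

### 3.2 Equilibrium weights in large markets

For $S>0$ put

$$H(S)=\sqrt{S(2+GS)},\qquad \Pi(S)=\frac{H'(S)}{H(S)}=\frac{1+GS}{S(2+GS)},\qquad M=\Pi(1)=\frac{1+G}{2+G}.\tag{3.5}$$

The number $M$ is the limiting loading when all tolerances equal $1$ and there is no rivalry. It is the counterpart of the ratio $M^{F_i}$ of Bai et al. (2019).

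**Theorem 1 (free riding).** *Suppose that $G\Delta=0$, $\kappa M<1$ and $\rho k_{\max}\le9/10$. For $n\ge n_0$, every network and every $\tau\in[1,\kappa]^n$, an equilibrium exists. In every equilibrium,*

$$\frac1{Cn}\le k_i\le\frac Cn\qquad\text{for all }i,$$

*and the loading is $\Pi(\bar\tau)+O(1/n)$, as it is without rivalry.*

**Proof.** See Appendix B. ∎

**Remark 1.** In the common-shock model of Bai et al. with identically distributed claim sizes, $\rho$ is at most the squared mean claim divided by its second moment. So the condition $\rho k_{\max}\le9/10$ holds whenever claim sizes have coefficient of variation at least $1/3$.

To show that the threshold is sharp, we use *cautious* insurers with tolerance $1$ and *tolerant* insurers with a tolerance $\tau^\circ$ defined below. We consider two networks.

* *Star.* There is one tolerant insurer. Each cautious insurer puts weight $1$ on it, and it puts equal weights on them. Set $f=0$ and $\omega=1$.
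* *Complete network.* Here $P_{ij}=1/(n-1)$ for $i\neq j$, and $\lfloor fn\rfloor$ insurers are tolerant, where $f\in(0,1)$. Set $\omega=f$.

Given $k^\circ\in(0,k_{\max})$, put $c=\rho k^\circ$ and

$$S_1=\frac{1-f}{1-c(1-\omega)},\quad x=(1-c)S_1,\quad S_0=H^{-1}\Big(\frac{H(S_1)}x\Big),\quad \tau^\circ=\frac{S_0-S_1}{1-x},\tag{3.6}$$

$$\pi_0=\Pi(S_0),\quad \pi_1=x\Pi(S_1),\quad s^\circ=\frac{1+c\omega\tau^\circ}{1-c(1-\omega)},\quad \xi^\circ=\frac{1+k^\circ\omega\tau^\circ}{1-k^\circ(1-\omega)}.\tag{3.7}$$

We show in Appendix C that $\pi_0<1/\tau^\circ<\pi_1<1$. With $\phi(\pi)=\pi-\pi^2/2$, consider the condition

$$\phi(\pi_1)-\phi(\pi_0)>\tfrac12\pi_0^2(s^\circ-1)^2+\tfrac\ell2(\xi^\circ-1)^2.\tag{3.8}$$

**Theorem 2 (persistent rivalry).**

*(a) Fix one of the two networks and a weight $k^\circ$ satisfying (3.8). There is $\varepsilon_0>0$ such that, for all large $n$ and whenever $nG|\Delta|\le\varepsilon_0$, there is an equilibrium with the following properties.*

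* *The tolerant owners choose $0$, and the cautious owners choose a common weight that tends to $k^\circ$.*
* *The loading tends to $\pi_0$ uniformly in time, whereas at $k=0$ it is at least $\pi_1-o(1)$.*
* *Every owner is strictly better off than at $k=0$.*

*(b) If $\kappa M>1$, then on each of the two networks one can choose $k^\circ$ (and $f$, for the complete network) so that (3.8) holds and $\tau^\circ\le\kappa$.*

**Proof.** See Appendix C. ∎

In this equilibrium the cautious owners supply just enough rivalry to make the reinsurer willing to serve everybody at the low price. Ties are resolved in favour of that price. If one cautious owner supplies less, the reinsurer abandons the tolerant insurers and moves to the high price, at least for part of the horizon. Each cautious owner is therefore pivotal, although her effect on mean demand is only $O(1/n)$.

This requires the reinsurer to be nearly indifferent at all times. If it is risk averse and has a different growth rate, its effective risk aversion $g(t)$ drifts. A small change in demand then moves only the date at which it switches prices.

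**Theorem 3 (unequal memory).** *Suppose that $G>0$ and $\Delta\ne0$. For every $n\geq2$, every network and every $\tau\in[1,\kappa]^n$, each $\varepsilon$-equilibrium satisfies*

$$\bar k\le C\Big(\frac1{n|\Delta|}+\sqrt\varepsilon\Big).$$

*Moreover, $k=0$ is a $C(n\Delta)^{-2}$-equilibrium.*

**Proof.** See Appendix D. ∎

**Corollary 1.** *Let $R_n$ be the supremum of $\bar k$ over all networks, all $\tau\in[1,\kappa]^n$ and all equilibria, with $\sup\emptyset=0$.*

1. *If $G\Delta=0$ and $\rho k_{\max}\le9/10$, then $R_n\asymp1/n$ for $\kappa<\frac{2+G}{1+G}$, and $\liminf R_n>0$ for $\kappa>\frac{2+G}{1+G}$.*
2. *Let $G>0$ and $\kappa>\frac{2+G}{1+G}$, and let $\Delta=\Delta_n$ be a bounded sequence. Then $R_n\to0$ if $n|\Delta_n|\to\infty$, and $\liminf R_n>0$ if $n|\Delta_n|$ stays below a sufficiently small positive constant.*

**Proof.** Part 1 follows from Theorems 1 and 2, and part 2 from Theorems 2 and 3. ∎

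### 3.3 Special cases

**Special case 1: two insurers.** This is the market size of Bai et al. (2019).

**Corollary 2.** *Let $n=2$, $\tau_1=\tau_2=1$ and $G=0$. If $\ell$ is small enough, depending on $\rho$ and $k_{\max}$, then $k_{\max}$ is a strictly dominant choice for each owner. The loading falls from $1/2$ at $k=0$ to $(1-\rho k_{\max})/2$, and both retentions remain $1/2$.*

**Proof.** Put $c_i=\rho k_i$. While both insurers are served, $q_i=\pi(1+c_i)/(1-c_1c_2)$. On this range, the revenue $\pi(u_1+u_2)$ has maximizer and maximum both equal to $(1-c_1c_2)/(2+c_1+c_2)$. If only insurer $j$ is served, the revenue is at most $(1-c_j)^2/4$, which is smaller.

Hence $q_1=(1+c_1)/(2+c_1+c_2)$ and $\pi=1-(1+c_2)q_1$. It follows that

$$\frac{\partial}{\partial c_1}\Big[\pi(1-q_1)+\frac{q_1^2}2\Big]=-\frac{(1+c_2)^2(1+c_2-c_1)}{(2+c_1+c_2)^3}\le-\frac{1-\rho k_{\max}}{64}.$$

The derivative of the last term of (3.3) is at most $\ell$ times a constant depending on $\rho$ and $k_{\max}$. ∎

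**Special case 2: one tolerant insurer.**

**Corollary 3.** *Let $G=0$ and $x\in(1-\rho k_{\max},1)$. Consider the star with $\tau^\circ=(1+x)/x^2$, and suppose that*

$$\frac{\ell}{\rho^2}<\frac{x^4(3x-1)}{4(1-x)(1+x)^2}.\tag{3.9}$$

*Then for large $n$ there are equilibria in which the ratio of the loading to its value at $k=0$ tends to $x^2$.*

**Proof.** Take $k^\circ=(1-x)/\rho$. Then $S_0=s^\circ=x^{-2}$, $\pi_0=x^2/2$, $\pi_1=x/2$ and $\xi^\circ-1=(x^{-2}-1)/\rho$. Condition (3.8) becomes $(1-x)(3x-1)/8>\ell(x^{-2}-1)^2/(2\rho^2)$, which is (3.9). At $k=0$ the loading tends to $1/2$. Now apply Theorem 2. ∎

In particular, if $\rho k_{\max}\geq2/3$ and $\ell$ is small enough, the ratio can be made as close to $1/9$ as desired. The insurer that makes this possible has market share $1/n$.

## 4 Sensitivity analysis

Table 1 evaluates the formulas of Corollary 3.

| $\rho k^\circ$ | Tolerance $\tau^\circ$ | Limiting fall in the loading | Bound on $\ell/\rho^2$ (rounded down) |
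|---|---|---|---|
| 0.10 | 2.35 | 19% | 0.772 |
| 0.25 | 3.11 | 43.75% | 0.129 |
| 0.50 | 6.00 | 75% | 0.0069 |
| 0.60 | 8.75 | 84% | 0.0010 |

*Table 1. Star equilibria with a risk-neutral reinsurer.*

A larger discount needs a more tolerant benchmark insurer. It also needs a smaller Sharpe ratio, because rivalry makes managers overinvest.

In general units, $\ell=\lambda^2T/\big((\gamma\sigma_0)^2\int_0^T\varphi^2\big)$, where $\gamma$ is the cautious insurers' risk aversion and $\sigma_0$ is the claim volatility. The values used by Bai et al. (2019) are $\lambda=0.125$, $\gamma\sigma_0=6$ and $\rho=0.3$, with $\varphi\ge1$. They give $\ell/\rho^2<0.005$. With these values and a risk-neutral reinsurer, the first two rows are attainable when $k_{\max}>5/6$.

## 5 Conclusion

We let owners choose the relative performance weights of the hybrid game, with exponential utilities and deterministic strategies. The findings are as follows.

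1. Owners without relative concerns can prefer managers who have them, because of the effect on the premium.
2. When $G\Delta=0$ and $\rho k_{\max}\le9/10$, the threshold for rivalry to be able to survive in large markets is a tolerance ratio of $(2+G)/(1+G)$.
3. With a risk-averse reinsurer, a difference in memory-adjusted growth rates much larger than $1/n$ makes the mean weight vanish.

We have not treated the boundary case $\kappa M=1$, and we do not know whether the bound $9/10$ is needed. Theorem 2 does not assert uniqueness. Theorem 3 bounds all equilibria, but it establishes existence only for approximate ones.

## Appendix A. Proof of Lemma 1 and two auxiliary lemmas

**Proof of Lemma 1.** By variation of constants,

$$\mathcal X_i(T)=\text{const}-\int_0^T\varphi^2\pi u_i\,dt+\int_0^T\varphi q_i\,dW_i+\int_0^T\xi_i(\lambda^2dt+\lambda\,dW).$$

All terminal wealths are jointly Gaussian. Each certainty equivalent is therefore the mean minus half the risk aversion times the variance. Completing the square in $\xi_i$ gives (3.3).

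Up to terms free of her own controls, manager $i$ minimizes

$$\int_0^T\varphi^2\Big[\pi u_i+\frac{\gamma_i}2\big(q_i^2-2\rho k_iq_i(Pq)_i\big)\Big]dt+\lambda^2\int_0^T\Big[\frac{\gamma_i}2\big(\xi_i-k_i(P\xi)_i\big)^2-\xi_i\Big]dt.$$

Pointwise minimization gives (3.1). Both systems are contractions in the maximum norm.

The variance rate of $\sum_iu_i\,dW_i$ is $\rho n^2v$. So the reinsurer's certainty equivalent is

$$n\int_0^Te^{\delta_L(T-t)}\varphi(t)F(\pi(t);k,g(t))\,dt$$

plus terms that do not involve $\pi$. ∎

Put $c_*=\rho k_{\max}$, $s_*=\kappa/(1-c_*)$ and $K=\operatorname{diag}(k)$. With $\mathbf e_i$ the $i$-th unit vector, define

$$N=(I-\rho KP)^{-1},\quad s=N\tau,\quad w^{(i)}=\frac{N\mathbf e_i}{N_{ii}},\quad s^{(i)}=s-s_iw^{(i)},\quad m_i=\overline{w^{(i)}}.$$

The matrix $N$ is nonnegative, with $N_{ii}\ge1$ and row sums at most $1/(1-c_*)$. Hence $s\in[1,s_*]^n$. The number $m_i$ measures the influence of insurer $i$. The product $m_is_i$ is a weighted form of the intercentrality of Ballester et al. (2006).

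**Lemma 2.**

*(a) Each $q_j$ is Lipschitz in $(\pi,k)$, and is nondecreasing, concave and piecewise linear in $\pi$. We have $q\le\pi s$, with equality if $\pi\max_js_j\le1$. All $q_j$ equal $1$ for $\pi\ge1$.*

*(b) The vectors $w^{(i)}$ and $s^{(i)}$ do not depend on $k_i$, and*

$$\frac1n\le m_i\le\frac{1+\sum_jk_j}n,\qquad \sum_im_i\le\frac1{1-c_*},\qquad m_is_i\le\bar s-1+\frac1n.$$

*Also $\partial s_i/\partial k_i\ge\rho$ and $\partial\xi_i/\partial k_i\ge1$, and the first two $k_i$-derivatives of $s_i$ and $\xi_i$ are bounded by $C$.*

*(c) If $k_i$ is lowered by $y$, then no $q_j$ increases, and $\bar q$ falls by at most $Cym_i$.*

*(d) There is a constant $c_0>0$ such that every maximizer of $F(\cdot\,;k,g(t))$ satisfies $c_0\le\pi<1$ and $\bar u\ge c_0$.*

**Proof.** (a) The Lipschitz property follows from the contraction property. Iterating (3.1) from $q=0$ preserves monotonicity, concavity and the bound $q\le\pi s$. The set of served insurers shrinks as $\pi$ grows, and the system is linear while this set is fixed. The other claims follow by substitution.

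(b) The vector $w^{(i)}$ is the unique solution of the rows $j\neq i$ of $w=\rho KPw$ with $w_i=1$. The vector $s^{(i)}$ is the unique solution of the rows $j\ne i$ of $z=\tau+\rho KPz$ with $z_i=0$. Neither system involves $k_i$. They give $0\le w^{(i)}\le1$, and for $j\ne i$ they give $w^{(i)}_j\le\rho k_j$ and $s^{(i)}_j\ge1$. Together with the row sums of $N$, this yields the displayed bounds. The derivative bounds follow from

$$s_i=\frac{\tau_i+\rho k_i(Ps^{(i)})_i}{1-\rho k_i(Pw^{(i)})_i},$$

and from the same argument for $\xi_i$, with $\rho$ replaced by $1$.

(c) The iteration is monotone in $k$, so the fall $d$ in $q$ is nonnegative. By (3.1), $d\le\rho KPd+y\mathbf e_i$. Hence $d\le yN\mathbf e_i$.

(d) We have $v\le\bar u^2/\rho$. The function $\bar u$ decreases continuously from $1$ to $0$, and $\bar u\ge1-s_*\pi$. At a loading where $\bar u=z$, therefore, $F\ge z(1-z)/s_*-gz^2/(2\rho)$. A small fixed $z$ gives $\max F\ge c_0>0$. So $\pi\bar u\ge c_0$ at every maximizer, which forces $\pi<1$. ∎

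Direct computation gives $H''=-H^{-3}$ and $\Pi'=-H^{-4}-\Pi^2$, and shows that $S\Pi(S)$ is nondecreasing and less than $1$. It also gives

$$\max_\pi\Big\{\pi(y-S\pi)-\frac G2(y-S\pi)^2\Big\}=\frac{y^2}{2H(S)^2},\quad\text{attained only at }\pi=y\Pi(S).\tag{A.1}$$

Let $Q(\pi;s,g)$ be the expression (3.2) evaluated at $u_j=1-\pi s_j$, without truncation. It is a strictly concave quadratic in $\pi$, and it equals $F$ when everybody is served. Denote its maximizer by $\pi^Q(s)$ and its maximum by $V^Q(s)$.

**Lemma 3.** *Let $g=G+O(1/n)$ and $n\ge n_0$. Uniformly for $s\in[1,s_*]^n$,*

$$\pi^Q=\Pi(\bar s)+O(1/n),\qquad \pi^Q-g(1-\pi^Q\bar s)\ge\frac1C,\qquad \frac{\partial V^Q}{\partial s_j}\le-\frac1{Cn}.$$

*If only $k_i$ varies and dots denote derivatives with respect to $s_i$, then*

$$\dot\pi^Q=m_i\big(\Pi'(\bar s)+O(1/n)\big),\qquad \ddot\pi^Q=O(m_i).$$

**Proof.** The first-order condition gives

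$$\pi^Q=\frac{1+g(1+\iota_n)\bar s}{2\bar s+g(\bar s^2+\iota_n\overline{s^2})}.$$

Along $s=s^{(i)}+s_iw^{(i)}$, the average $\bar s$ has slope $m_i$, and the first two derivatives of $\overline{s^2}$ are $O(m_i)$. This proves the expansions of $\pi^Q$ and its derivatives.

Next, $\Pi(S)-G(1-S\Pi(S))=H(S)^{-2}$, which gives the lower bound $1/C$. Finally, the envelope theorem gives $\partial V^Q/\partial s_j=-\frac{\pi^Q}n(\pi^Q-g\bar u-g\iota_nu_j)$. ∎

## Appendix B. Proof of Theorem 1

In this appendix $g(t)\equiv G$ and $n$ is large.

**Lemma 4.** *For any profile, let $\pi$ maximize $F$. Then $q$ is differentiable at $\pi$, and $\tau_j\pi+\rho k_j(Pq)_j\ne1$ for all $j$. Moreover,*

$$\bar u=\bar q'\,(\pi-G\bar u)+O(1/n),\qquad \pi\le M+O(1/n).$$

**Proof.** The one-sided derivatives of $F$ are

$$F'_\pm=\bar u-\frac1n\sum_jq'_{j,\pm}\,(\pi-G\bar u-G\iota_nu_j),\qquad 0\le q'_{j,+}\le q'_{j,-}\le s_*.$$

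From $F'_+\le0$ we get $\pi-G\bar u\ge c_0/s_*$, so all the brackets are positive. Then $F'_-\ge F'_+$ forces $q'_{j,-}=q'_{j,+}$ for every $j$. The equality $\tau_j\pi+\rho k_j(Pq)_j=1$ is excluded, since it would give $q'_{j,-}\ge1$ and $q'_{j,+}=0$.

The displayed equation is $F'=0$. If a fraction $z$ of the insurers is served, then $\bar q'\ge z\ge c_0$ and $\bar u\le z(1-\pi)$. Hence $\pi\le(1+G)(1-\pi)+O(1/n)$. ∎

**Lemma 5.** *Let $S>1$, $x=H(1)/H(S)$ and $\hat s=(S-1)/(1-x)$. If $M\hat s\le10$, then*

$$\Big(\frac1{\Pi(S)\hat s}-1\Big)(S-1)\le M\hat s-1.$$

**Proof.** Put $y=H'(S)/H'(1)=x(1+GS)/(1+G)$. Then $x\le y\le1$ and $\Pi(S)=xyM$. The identity $H(S)^2-H(1)^2=(S-1)[(1+G)+(1+GS)]$ gives

$$S-1=\frac{1-x^2}{Mx(x+y)},\qquad M\hat s=\frac{1+x}{x(x+y)},\qquad \frac1{\Pi(S)\hat s}-1=\frac{x(1-y)}{y(1+x)}.$$

Since $M\ge1/2$, the left side of the claim is at most $\dfrac{2(1-x)(1-y)}{y(x+y)}$. Since $1-x\ge1-y$, the right side is

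$$\frac{1-x^2+x(1-y)}{x(x+y)}\ge\frac{(1+2x)(1-y)}{x(x+y)}.$$

It therefore suffices to show that $y(1+2x)\ge2x(1-x)$. For $x\ge1/4$, this follows from $y\ge x$. For $x<1/4$, the hypothesis gives $y\ge\frac{1+x}{10x}-x\ge\frac14$, and $(1+2x)-8x(1-x)=(1-2x)(1-4x)>0$. ∎

**Proof of Theorem 1.** In Steps 1–4, fix an equilibrium. Put $S=\bar s$, and let $i$ be an insurer with the largest $s_i$. Everybody is served for $\pi<1/s_i$, and $i$ is unserved for $\pi\ge1/s_i$.

**Step 1: everybody is served in equilibrium.** By Lemma 4 and $\kappa M<1$, all maximizers for all profiles are below $1/\kappa$. Choosing weight $0$ thus gives owner $i$ a loss below $\gamma_i/2$, so $J_i<\gamma_i/2$. When she is unserved, $L_i\ge\gamma_i/2$. Hence $F$ has a maximizer $\pi_0<1/s_i$, necessarily $\pi_0=\pi^Q(s)$, and $L_i(\pi_0;k)<\gamma_i/2$.

Call $j$ *non-pivotal* if it is unserved at every maximizer other than $\pi_0$. Insurer $i$ is non-pivotal. We claim that if a non-pivotal owner lowers her weight slightly, then $\pi^Q$, evaluated at the new $s$, is the unique maximizer.

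Indeed, the new maximizers lie near the old ones. Near old maximizers other than $\pi_0$, Lemma 4 gives $\tau_j\pi+\rho k_j(Pq)_j>1$. There the old $q$ still solves (3.1), so $F$ is unchanged. Near $\pi_0$ the maximum strictly increases, by Lemma 3. This proves the claim.

Suppose the equilibrium loading differed from $\pi_0$ on a set of positive measure. Then $i$ would be unserved at a loading below $\gamma_i$, so $k_i>0$. A small reduction of $k_i$ would bring her loss arbitrarily close to $L_i(\pi_0;k)<J_i$. Hence the loading equals $\pi_0$ almost everywhere.

**Step 2: the condition for a non-pivotal owner.** Let only $k_j$ vary, and put $\pi=\pi^Q(s)$, $q_j=\pi s_j$ and $\zeta=-s_j\dot\pi/\pi$. The underwriting loss $U=\pi(1-q_j)+\gamma_jq_j^2/2$ satisfies

$$\dot U=\pi^2\Big[(\gamma_js_j-1)(1-\zeta)-\frac{1-q_j}{q_j}\,\zeta\Big].\tag{B.1}$$

Since $S\Pi(S)$ is nondecreasing, $-S\Pi'(S)/\Pi(S)\le1$. Lemmas 2(b) and 3 then give

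$$m_j/C\le\zeta\le Cm_j,\qquad \zeta\le1-1/S+O(1/n).$$

The investment loss is nondecreasing in $k_j$. So if $j$ is non-pivotal and $k_j>0$, Step 1 implies $\dot U\le0$. If $k_j=0$, then $\gamma_js_j=1$, and $\dot U\le0$ holds too. As $c_0\le q_j<1$, every non-pivotal $j$ satisfies

$$\gamma_js_j-1\le Cm_j,\tag{B.2}$$

$$\gamma_js_j-1\le\Big(\frac1{\Pi(S)s_j}-1\Big)(S-1)+O(1/n).\tag{B.3}$$

**Step 3: the maximizer is unique.** Suppose not, and let $\pi_1$ be the smallest maximizer above $\pi_0$. Any $j$ that is unserved at $\pi_1$ is non-pivotal and has $s_j\ge1/\pi_1$. Thus $\gamma_js_j\ge1/(\kappa M)-O(1/n)$, and (B.2) gives $m_j\ge1/C$. By Lemma 2(b), there are at most $C$ such insurers. Insurer $i$ is one of them.

Near $\pi_1$ write $\bar u=y_1-S_1\pi$. Served insurers have $q_j'\ge1$, so $S_1\ge1-O(1/n)$. At $\pi_1$ we also have $q_i'=0$ and $q'\le\tau+\rho KPq'$, whence $q'\le s^{(i)}$. Therefore

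$$S-S_1\ge m_is_i\ge1/C,\qquad\text{and so}\qquad S-1\ge1/C.\tag{B.4}$$

By Lemma 4, (A.1) and $F(\pi_0)=F(\pi_1)$, we have $y_1=H(S_1)/H(S)+O(1/n)$. The convex function $\bar u$ lies above the line $y_1-S_1\pi$. Evaluating at $\pi=1/s_i$ gives $(1-y_1)s_i\ge S-S_1$. Using (B.4),

$$s_i\ge H(S)\,\frac{S-S_1}{H(S)-H(S_1)}-O(1/n)\ge\hat s-O(1/n),\tag{B.5}$$

where $\hat s$ is as in Lemma 5. The second inequality holds because $H$ is concave, so the quotient is nondecreasing in $S_1$.

Since $c_*\le9/10$, we have $s_i\le10\kappa$. Hence $M\hat s\le10\kappa M+O(1/n)\le10$. Now (B.3), (B.5) and Lemma 5 give

$$\frac{\hat s}\kappa-1\le\Big(\frac1{\Pi(S)\hat s}-1\Big)(S-1)+O(1/n)\le M\hat s-1+O(1/n).$$

This is impossible for large $n$, because $1/\kappa>M$ and $\hat s\ge S-1\ge1/C$.

**Step 4: the size of the weights.** Every insurer is now non-pivotal. By (B.2), $\rho k_j\le s_j-\tau_j\le Cm_j$. Summing gives $\sum_jk_j\le C$. Lemma 2(b) then gives $m_j\le C/n$, so $k_j\le C/n$. Hence $\pi_0=\Pi(\bar\tau)+O(1/n)$. At $k=0$ the maximizer lies below $1/\kappa$, so it is $\pi^Q(\tau)=\Pi(\bar\tau)+O(1/n)$.

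Since the maximizer is unique, a small increase of $k_j$ also leads to the loading $\pi^Q$. Equilibrium therefore requires

$$\dot U+\ell\gamma_j(\xi_j-\tau_j)\dot\xi_j\ge0.$$

Here $\gamma_js_j-1$ and $\xi_j-\tau_j$ are at most $Ck_j$, and $\dot\xi_j\le C$. Also $\zeta\ge1/(Cn)$ and $q_j\le\kappa M+O(1/n)$. By (B.1), $k_j\ge1/(Cn)$.

**Step 5: existence.** First restrict all weights to $[0,n^{-1/5}]$. Then $s_j\le\kappa+o(1)$. By Lemma 4, everybody is served at any maximizer, so the maximizer is $\pi=\pi^Q(s)$. Thus

$$J_j=\phi_j(\pi)+\frac{\gamma_j}2\pi^2(s_j-\tau_j)^2+\frac{\ell\gamma_j}2(\xi_j-\tau_j)^2.$$

The quantities $m_j$, $s_j-\tau_j$ and $\xi_j-\tau_j$ are $O(n^{-1/5})$. Lemmas 2(b) and 3 give $\partial^2J_j/\partial k_j^2\ge\ell/\kappa-O(n^{-1/5})>0$.

A game on compact intervals, with continuous losses that are convex in each player's own variable, has a pure equilibrium (Debreu, 1952). Let $k$ be one. It satisfies (B.2), so $k_j\le C/n$ as in Step 4.

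It remains to exclude deviations above $n^{-1/5}$. At $k$, and after any unilateral deviation, the weights sum to at most $C$. By (3.1), each $q_j$ differs from its value at the zero profile by at most the weight of $j$. So $F$ is uniformly within $C/n$ of $F(\cdot\,;0,G)$.

The interval $[0,1/\kappa]$ contains all maximizers, and on it $F(\cdot\,;0,G)$ has second derivative at most $-2$. Hence a deviation moves the loading by $O(n^{-1/2})$. By (3.4), a deviation above $n^{-1/5}$ raises the owner's loss by at least $\frac\ell{2\kappa}n^{-2/5}-O(n^{-1/2})>0$. ∎

## Appendix C. Proof of Theorem 2

Constants may now also depend on $f$ and $k^\circ$, but not on $\varepsilon_0\le1$. The hypothesis gives $g(t)=G+O(1/n)$ uniformly in $t$.

**Step 1: the limit market has two optimal loadings.** We have $0<x<1$ and $S_0>S_1$. By (3.6), the chord of $H$ over $[S_1,S_0]$ has slope $H(S_0)/\tau^\circ$. Strict concavity gives $H'(S_0)<H(S_0)/\tau^\circ<H'(S_1)$. Dividing by $H(S_0)$ and using $S_1\Pi(S_1)<1$, we obtain

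$$\pi_0<1/\tau^\circ<\pi_1<1-c.\tag{C.1}$$

Give weight $0$ to the tolerant insurers and $k^\circ$ to the cautious ones. As $n\to\infty$, their retentions converge uniformly to

$$q_T=\min\{1,\tau^\circ\pi\},\qquad q_C=\min\Big\{1,\frac{\pi+c\omega q_T}{1-c(1-\omega)}\Big\}.$$

So $\bar u$ converges to $u_\infty=\max\{1-S_0\pi,\ x-S_1\pi,\ 0\}$, with kinks at $1/\tau^\circ$ and $1-c$. By (A.1), (3.6) and (C.1), the function $F_\infty=\pi u_\infty-Gu_\infty^2/2$ has exactly two maximizers, $\pi_0$ and $\pi_1$.

Choose compact intervals $I_0\subset(0,1/\tau^\circ)$ and $I_1\subset(1/\tau^\circ,1-c)$ containing these points in their interiors. Let $\phi_T$ be the function $\phi_i$ of a tolerant insurer. By (3.8) and (C.1), we can take $I_1$ and $\mu>0$ so small that

$$\min_{I_1}\phi\ge\phi(\pi_0)+\tfrac12\pi_0^2(s^\circ-1)^2+\tfrac\ell2(\xi^\circ-1)^2+2\mu,\qquad \frac1{2\tau^\circ}\ge\phi_T(\pi_0)+2\mu.\tag{C.2}$$

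**Step 2: more rivalry favours the low loading.** When the tolerant weights are $0$, every cautious $j$ has $m_j\le C/n$. On the star, $w^{(j)}=\mathbf e_j$. On the complete network, summing the equations for $w^{(j)}$ gives $nm_j\le1+c_*nm_j$. By Lemma 2(c), any change of one cautious weight changes $F$ by $O(1/n)$.

Fix a small $d_0>0$. Let $\mathcal K$ be the set of profiles in which the tolerant weights are $0$, all cautious weights are at most $k^\circ+d_0$, and all but at most one of them are at least $k^\circ-d_0$.

On $\mathcal K$, the function $F$ is uniformly within $O(d_0)+o(1)$ of $F_\infty$. All cautious insurers are served on $I_0\cup I_1$, because $\pi+\rho k_j<1$ there. For small $d_0$ and large $n$, it follows that $F$ is a strictly concave quadratic on each $I_l$, with an interior maximizer $\hat\pi_l$ and maximum $V_l$. Every global maximizer is $\hat\pi_0$ or $\hat\pi_1$.

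Moreover $\hat\pi_0=\pi^Q(s)$ and $V_0=V^Q(s)$. By Lemma 3,

$$|\partial\hat\pi_0/\partial k_j|\le C/n\qquad\text{for cautious }j.\tag{C.3}$$

The tolerant insurers do not react to anybody, so $\partial q/\partial k_j=\rho(Pq)_jN\mathbf e_j$ on both intervals. The envelope theorem gives

$$\frac{\partial V_l}{\partial k_j}=-\rho m_jN_{jj}\Big[(Pq)_j\,(\pi-g\bar u)+O(1/n)\Big]_{\pi=\hat\pi_l}.$$

The factor $(Pq)_j$ is nondecreasing in $\pi$ and at least $\pi$. The factor $\pi-g\bar u$ has slope at least $1$, and it is positive at $\hat\pi_0$ by Lemma 3. Hence $D=V_1-V_0$ satisfies

$$\partial D/\partial k_j\le-1/(Cn)\qquad\text{on }\mathcal K,\text{ at every time.}\tag{C.4}$$

**Step 3: the profile.** Give all cautious insurers the same weight. Then $\max_tD$ is continuous in that weight, and by (C.4) it decreases at a rate of at least $1/C$. At $k^\circ$ it tends to $0$. So there is a weight $k^{(n)}\to k^\circ$ for which $\max_tD=0$.

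Take this profile, and let the reinsurer choose the smallest maximizer after every profile. Without deviations, the loading is $\hat\pi_0(t)$, which tends to $\pi_0$ uniformly. By (3.4) and (C.2), for large $n$ a deviator's loss rate rises by at least $\mu$ in each of two cases:

* she is cautious and the loading lies in $I_1$;
* she is tolerant and unserved.

We call such times *bad* for her.

The function $t\mapsto D$ has Lipschitz constant at most $CG|\Delta|\le C\varepsilon_0/n$, and it vanishes somewhere. The density of $\nu$ is bounded below. So for any constant $C_1$ there is $C_2$ such that, for all $y>0$,

$$\nu\Big\{t:\ D(t)>-\frac y{C_1n}\Big\}\ge\min\Big\{1,\frac y{C_2\varepsilon_0}\Big\}.\tag{C.5}$$

Suppose that a deviation of size $y$ makes every time in this set bad, and lowers the loss rate by at most $Cy$ at times that are not bad. Then either almost all times are bad, or the loss rises by at least $\mu y/(C_2\varepsilon_0)-Cy$. For small $\varepsilon_0$, such a deviation is unprofitable.

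**Step 4: no deviation is profitable.**

*A cautious owner lowers her weight by $y$.* The profile stays in $\mathcal K$, and by (C.4), $D$ rises by at least $y/(C_1n)$. So the times in (C.5) are bad. At times that are not bad, the loading is $\hat\pi_0$. There her gain is at most $Cy$, by (C.3) and the Lipschitz continuity of $L_j$. Step 3 applies.

*A cautious owner raises her weight by $y$.* The function $F$ changes by $O(1/n)$, so at each time the loading is within $o(1)$ of $\pi_0$ or $\pi_1$. In the second case the time is bad.

In the first case, the loading has moved by $O(y/n)$ if $y\le d_0/2$, by (C.3), and by $o(1)$ otherwise. At a fixed loading, her underwriting loss does not fall, since $q_j\ge\pi$ and $q_j$ does not fall. Her investment loss rises by at least $\ell k^{(n)}y$. For large $n$ this outweighs the change in the loading.

*A tolerant owner $i$ raises her weight to $y$.* The retentions do not change for $\pi\ge1/\tau^\circ$, so the reinsurer can still obtain $V_1$. Let $\tilde s\ge s$ be the new vector of slopes. Then $\tilde s_i-s_i\ge\rho y$.

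At a time that is not bad, $i$ is served, so $\pi<1/\tau^\circ$. By (C.1), everybody is then served. Thus $\pi=\pi^Q(\tilde s)$, and Lemma 3 gives

$$V_1\le V^Q(\tilde s)\le V_0-y/(C_1n).$$

Hence all the times in (C.5) are bad. At times that are not bad, the loading has moved by at most $Cy$, so by (3.4) her gain is at most $Cy$. Step 3 applies again.

The profile is therefore an equilibrium.

**Step 5: comparison with $k=0$.** Let $u_0$ and $F_0$ be the uniform limits of $\bar u$ and $F$ at $k=0$. Then

$$F_0-F_\infty=(u_0-u_\infty)\Big(\pi-\frac G2(u_0+u_\infty)\Big).$$

On $(0,\pi_1]$ the first factor equals $(1-f)c(\omega q_T+(1-\omega)q_C)$, which is positive and nondecreasing. The second factor is strictly increasing.

Suppose that some $\pi<\pi_1$ maximized $F_0$. The right derivative of $F_0$ is nonpositive there, which gives $\pi>Gu_0(\pi)$. So the second factor is positive at $\pi$, and $(F_0-F_\infty)(\pi)<(F_0-F_\infty)(\pi_1)$. As $F_\infty(\pi)\le F_\infty(\pi_1)$, we get $F_0(\pi)<F_0(\pi_1)$, a contradiction.

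Thus the loading at $k=0$ is at least $\pi_1-o(1)$. By (C.2), every owner's loss at $k=0$ exceeds her equilibrium loss. This proves (a).

**Step 6: proof of (b).** As $(f,c)\to(0,0)$, the numbers $x,S_0,S_1$ tend to $1$. So $\pi_0,\pi_1\to M$, and $\tau^\circ\to1/M<\kappa$ by (C.1).

On the star, $S_0=1+c/M+O(c^2)$. Using $\Pi'=-H^{-4}-\Pi^2$, we find

$$\pi_1-\pi_0=\frac{c}{MH(1)^4}+O(c^2).$$

Since $\phi'(M)>0$, the left side of (3.8) is positive and of order $c$. The right side is $O(c^2)$. So (3.8) holds for small $k^\circ$.

On the complete network, fix a small $f>0$ and let $k^\circ\to0$. Then $x\to1-f<1$, so the chord argument gives $\pi_0<\pi_1<1$ also in the limit. The left side of (3.8) therefore has a positive limit, while the right side tends to $0$. ∎

## Appendix D. Proof of Theorem 3

Let $k$ be any profile, and let $\tilde k$ be obtained from it by setting $k_i=0$. Tildes mark quantities belonging to $\tilde k$. Let $\pi(t)$ and $\tilde\pi(t)$ be any optimal loadings for the two profiles, and put $d=k_im_i$. We first prove that

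$$\Big|\int\big[\phi_i(\tilde\pi(t))-\phi_i(\pi(t))\big]\,\nu(dt)\Big|\le\frac{Cd}{|\Delta|}.\tag{D.1}$$

**Step 1: an envelope estimate.** By Lemma 2(c), $\tilde v\ge v$, and the functions $v$ and $F$ change by at most $Cd$, uniformly in $\pi$ and $t$. Let $V(g)=\max_\pi F(\pi;k,g)$. Then $|V(g(t))-\tilde V(g(t))|\le Cd$.

The function $V$ is convex, and $-v(\pi(t))/2$ is a subgradient at $g(t)$. Since $g'=-\Delta g\ne0$,

$$V(g(t))-V(g(0))=\frac\Delta2\int_0^tg(t')\,v(\pi(t'))\,dt'.$$

The same identity holds with tildes. Put $z(t)=\tilde v(\pi(t))$ and $\tilde z(t)=\tilde v(\tilde\pi(t))$. Subtracting the two identities and using $|v-\tilde v|\le Cd$ gives

$$\sup_{t\le T}\Big|\int_0^tg\,(\tilde z-z)\,dt'\Big|\le\frac{Cd}{|\Delta|}.\tag{D.2}$$

**Step 2: from the ceded variance to the loading.** The functions $v$ and $\tilde v$ are convex and nonincreasing, and they vanish at $1$. So they are strictly decreasing where positive. Subgradients are monotone and $g$ is strictly monotone. Hence $\pi$, $\tilde\pi$, $z$ and $\tilde z$ are all monotone in $t$. By Lemma 2(d) and $\tilde v\ge v$, we have $z,\tilde z\ge c_0^2$.

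Let $\psi:(0,\tilde v(0)]\to[0,1]$ be the inverse of $\tilde v$. It is convex and decreasing, so its left derivative satisfies $|\psi'_-(y)|\le1/y$. The function $\phi_i$ is concave, with $0\le\phi_i'\le1$. Therefore

$$\phi_i(\tilde\pi)-\phi_i(\pi)\le\phi_i'(\pi)\big(\psi(\tilde z)-\psi(z)\big)\le\phi_i'(\pi)\,\psi'_-(\tilde z)\,(\tilde z-z).$$

The weight

$$\chi(t)=\phi_i'(\pi(t))\,\psi'_-(\tilde z(t))\,\frac1{g(t)}\,\frac{d\nu}{dt}$$

is a product of bounded monotone functions. Its supremum norm and total variation are thus at most $C$. Integration by parts and (D.2) give $\int_0^T\chi g(\tilde z-z)\,dt\le Cd/|\Delta|$. This is one half of (D.1). Exchanging $(\pi,z)$ with $(\tilde\pi,\tilde z)$ gives the other half.

**Step 3: the owners' incentives.** In an $\varepsilon$-equilibrium, owner $i$ gains at most $\varepsilon$ by moving to weight $0$. By (3.4) and (D.1),

$$\frac\ell{2\kappa}k_i^2\le\frac{Ck_im_i}{|\Delta|}+\varepsilon.$$

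Hence $k_i\le C(m_i/|\Delta|+\sqrt\varepsilon)$. Averaging over $i$ and using $\sum_im_i\le C$ proves the first claim.

Finally, suppose that all other weights are $0$. Then $m_i=1/n$. By (3.4) and (D.1), moving from $0$ to $k_i$ gains at most

$$\frac{Ck_i}{n|\Delta|}-\frac\ell{2\kappa}k_i^2\le\frac{C}{(n\Delta)^2}.$$

This proves the second claim. ∎
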